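# Sharp Rates for the Block-wise Circumcentered–Reflection Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block-wise circumcentered–reflection method projects onto an intersection of affine subspaces by computing one circumcenter for each block of subspaces. It is known to converge linearly, with explicit constants that approach 1 exponentially fast in the number $p$ of blocks. We find the optimal contraction constant as a function of $p$ and of the inclination $\sin\theta$ of the subspaces. It is at most $\exp(-2\theta^2/(p+3))$, whatever the dimension and the sizes and conditioning of the blocks. We also determine the worst asymptotic rate to leading order as $\theta\to0$, and the optimal constant for finite compositions of best approximation mappings. Finally, we show that the circumcentered–reflection method need not terminate on three hyperplanes, which answers a question of Behling, Bello-Cruz and Santos.

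## 1 Introduction

Let $U_1,\dots,U_m$ be closed affine subspaces of a real Hilbert space $X$, and suppose that $S:=\bigcap_iU_i$ is neither empty nor all of $X$. Given $z\in X$, the *best approximation problem* asks for the projection $P_S(z)$. We are interested in methods that use only the projections $P_{U_i}$ or the reflections $R_{U_i}:=2P_{U_i}-\mathrm{Id}$.

The circumcentered–reflection method (CRM) of Behling, Bello-Cruz and Santos [4, 5] reflects the current point successively through all the subspaces and moves to the circumcenter of the points obtained. Its block-wise version (Bw-CRM) [6] splits the subspaces into $p$ blocks and takes one such step per block. The operator of a full sweep is denoted by $C_{\mathbf B}$. Blocks of size one give the method of alternating projections (MAP).

The main theorem of [6], Theorem 3, states that in $\mathbb R^n$ there is $r_{\mathbf B}<1$ such that
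$$P_S(C_{\mathbf B}(z))=P_S(z),\qquad \|C_{\mathbf B}(z)-P_S(z)\|\le r_{\mathbf B}\|z-P_S(z)\|\quad\text{for all }z. \tag{1}$$
An operator with these properties is called a *best approximation mapping* (BAM). The proof composes the blocks one at a time. If two BAMs have constants $r_V,r_W$ and their fixed point sets have Friedrichs cosine $c$, then [6, Lemma 1] gives their composition the constant $r$ defined by
$$1-r^2=\tfrac{1-c}{2}\min\{1-r_V^2,\,1-r_W^2\}.$$
Bauschke, Ouyang and Wang [3, Section 4] extended this to Hilbert spaces, under a closedness condition at every stage of the composition. They added the alternative
$$1-r^2=(1-r_V^2)(1-r_W^2)\big(1-\tfrac{(1+c)^2}{4}\big)$$
and observed that the smaller of the two constants is still not sharp. On every instance, these recursions produce a constant with $1-r_{\mathbf B}^2\le(3/4)^{p-1}$.

General results on products of linearly regular operators [8] avoid the exponential loss. They need a regularity modulus for each block, however, and a block can be badly conditioned when the whole problem is not. Sharp results are available in neighboring settings. Bello-Cruz [7] found the exact rate of CRM for two subspaces when it starts in the second one. Feshchenko [9] found the optimal one-sweep bound for MAP in terms of the Friedrichs number, exactly for three subspaces and to first order in general.

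We measure the whole family by its inclination $\sin\theta$ [1], the reciprocal of its best linear regularity constant [2]. For every $p\ge2$, we prove that (1) holds with
$$r_{\mathbf B}=\rho_p(\theta):=\cos^{p-1}\!\alpha\,\cos\beta,\qquad\text{where}\quad \tan\beta=2\tan\alpha,\quad (p-1)\alpha+2\beta=2\theta. \tag{2}$$
This constant is attained for every $\theta\in(0,\pi/2)$ and is at most $\exp(-2\theta^2/(p+3))$. The only hypothesis is $\theta>0$, which always holds in $\mathbb R^n$.

When $\theta$ is small, a worst sweep cannot be repeated indefinitely. We show that the worst asymptotic rate $\bar\rho_p(\theta)$ satisfies
$$-\log\bar\rho_p(\theta)=\frac{2\theta^2}{\nu_p}\big(1+O(\theta^{2/5})\big),\qquad \nu_p:=4+\frac{\lfloor p^2/4\rfloor}{p}, \tag{3}$$
as $\theta\to0$, uniformly in $p$.

Section 2 contains the auxiliary results, including the optimal form of the composition theorems of [3, 6]. We prove (2) in Section 3.1 and (3) in Section 3.2, and compare Bw-CRM with MAP in Section 3.3. Section 4 settles the question on hyperplanes left open in [6, Section 4]. Section 5 evaluates the bounds, and Section 6 concludes.

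## 2 Preliminary and auxiliary results

**Definition 1 (best approximation mapping [6]).** Let $V$ be a closed affine subspace. A map $G:X\to X$ is a *$V$-BAM with constant* $r\in[0,1)$ if, for all $z$,
$$P_V(G(z))=P_V(z)\quad\text{and}\quad\|G(z)-P_V(z)\|\le r\|z-P_V(z)\|.$$

By induction, $G^k$ is then a $V$-BAM with constant $r^k$.

**Definition 2 (Friedrichs cosine and inclination angle).** For closed linear subspaces $V,W$, let $c(V,W)$ be the supremum of $\langle v,w\rangle$ over all $v\in V$ and $w\in W$ that have norm at most one and are orthogonal to $V\cap W$. For intersecting affine subspaces, first translate a common point to the origin. The *inclination angle* $\theta\in[0,\pi/2]$ of $U_1,\dots,U_m$ is given by
$$\sin\theta:=\inf_{x\notin S}\frac{\max_i\operatorname{dist}(x,U_i)}{\operatorname{dist}(x,S)}.$$

In finite dimension, $\theta>0$ by compactness. For the hyperplanes of a consistent system $Ax=b$ with unit rows, $\sin\theta\ge\sigma/\sqrt m$, where $\sigma$ is the smallest positive singular value of $A$.

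We first determine the best constant that can be obtained from the data used in [3, 6]. For $r,s,c\in[0,1)$, put $d:=c^2(1-r^2)(1-s^2)$ and
$$\Phi(r,s,c):=\tfrac12\Big(\sqrt{(r+s)^2+d}+\sqrt{(r-s)^2+d}\Big).$$
This expression increases strictly with $c$, from $\max\{r,s\}$ at $c=0$ to the limit $1$ at $c=1$. Direct calculation shows that $\lambda=\Phi^2$ is the larger root of
$$\lambda^2-(r^2+s^2+d)\lambda+r^2s^2=0. \tag{4}$$

**Lemma 1 (composition of two BAMs).** Let $V,W$ be intersecting closed affine subspaces with $c:=c(V,W)<1$. Let $G_V$ be a $V$-BAM with constant $r$ and $G_W$ a $W$-BAM with constant $s$. Then $G_W\circ G_V$ is a $(V\cap W)$-BAM with constant $\Phi(r,s,c)$.

*Proof.* By continuity of $\Phi$ we may assume $r>0$. Fix $z$, translate so that $P_{V\cap W}(z)=0$, and let $y:=G_V(z)$. Since $y-z\in V^\perp$ and $G_W(y)-y\in W^\perp$, both $y$ and $G_W(y)$ are orthogonal to $V\cap W$. This gives the first property in Definition 1.

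The vectors $v:=P_V(y)=P_V(z)$ and $w:=P_W(y)$ are also orthogonal to $V\cap W$, so $\langle v,w\rangle\le c\|v\|\|w\|$. By Pythagoras,
$$\|y\|^2\le r^2\|z\|^2+(1-r^2)\|v\|^2,\qquad \|G_W(y)\|^2\le s^2\|y\|^2+(1-s^2)\|w\|^2. \tag{5}$$
Set $\lambda:=\Phi(r,s,c)^2$, $A:=\lambda(1-r^2)$, $B:=r^2(1-s^2)$ and $\mu:=\lambda-r^2s^2$. The numbers $\mu-A=r^2(\lambda-s^2)$ and $\mu-B=\lambda-r^2$ are nonnegative, and by (4) their product is $ABc^2$. Hence
$$2AB\langle v,w\rangle\le A(\mu-A)\|v\|^2+B(\mu-B)\|w\|^2 .$$
With $Q:=A\|v\|^2+B\|w\|^2$, this reads $\|Av+Bw\|^2\le\mu Q$. Since $Q=\langle y,Av+Bw\rangle$, the Cauchy–Schwarz inequality gives $Q\le\mu\|y\|^2$. Together with (5),
$$r^2\|G_W(y)\|^2\le r^2s^2\|y\|^2+B\|w\|^2\le\lambda\|y\|^2-A\|v\|^2\le\lambda r^2\|z\|^2.\qquad\square$$

**Theorem 1 (optimal constant for finite compositions).** Let $W_1,\dots,W_\ell$ be closed affine subspaces with a common point, and let $G_j$ be a $W_j$-BAM with constant $r_j$. Suppose that $c_j:=c(W_1\cap\dots\cap W_{j-1},W_j)<1$ for $j\ge2$, and define
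$$\sigma_1:=r_1,\qquad\sigma_j:=\Phi(\sigma_{j-1},r_j,c_j).$$
Then $G_\ell\circ\dots\circ G_1$ is a $(\bigcap_jW_j)$-BAM with constant $\sigma_\ell$. For every choice of $r_j,c_j\in[0,1)$, this constant is attained by linear maps on $\mathbb R^\ell$.

*Proof.* The bound follows from Lemma 1 by induction. For sharpness, we construct subspaces of $\mathbb R^\ell$ with intersection $\{0\}$ and the prescribed cosines such that, for $G_j:=r_j\mathrm{Id}+(1-r_j)P_{W_j}$, the product $T:=G_\ell\cdots G_1$ has norm $\sigma_\ell$. For $\ell=1$, take $W_1=\{0\}$.

Given the construction for $\ell$, choose unit vectors $u,u'$ with $Tu=\sigma_\ell u'$. Add a new orthogonal unit vector $f$ and replace each $W_j$ by $W_j\oplus\mathbb Rf$. The cosines do not change, the intersection becomes $\mathbb Rf$, and $Tf=f$. Write $c=c_{\ell+1}$ and $c'=\sqrt{1-c^2}$, and take $W_{\ell+1}:=\mathbb R(cf+c'u')$. In suitable orthonormal bases, the restriction of $G_{\ell+1}T$ to $\operatorname{span}\{f,u\}$ is
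$$\begin{pmatrix}1&0\\0&r_{\ell+1}\end{pmatrix}\begin{pmatrix}c&c'\\-c'&c\end{pmatrix}\begin{pmatrix}1&0\\0&\sigma_\ell\end{pmatrix}.$$
Its determinant is $\sigma_\ell r_{\ell+1}$, and its squared Frobenius norm is $\sigma_\ell^2+r_{\ell+1}^2+c^2(1-\sigma_\ell^2)(1-r_{\ell+1}^2)$. By (4), its norm is $\sigma_{\ell+1}$. $\square$

When all $r_j$ vanish, we recover the bound $\sigma_\ell^2=1-\prod_j(1-c_j^2)$ of Smith, Solmon and Wagner [11]. Being optimal, $\sigma_\ell$ never exceeds the constants of [3, 6]. It is still at least $\max_jr_j$, so one badly conditioned block spoils it. To avoid this we will follow the directions of the iterates.

Let $\angle(x,y)\in[0,\pi]$ be the angle between nonzero vectors. For a closed linear subspace $U$, put
$$\angle(x,U):=\arcsin\frac{\operatorname{dist}(x,U)}{\|x\|}=\min\Big\{\frac\pi2,\ \inf_{v\in U\setminus\{0\}}\angle(x,v)\Big\}.$$
The triangle inequality on the sphere gives
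$$\angle(x,U)\le\angle(x,y)+\angle(y,U). \tag{6}$$
If the $U_i$ are linear, Definition 2 gives
$$\max_i\angle(x,U_i)\ge\theta\qquad\text{for all }x\in S^\perp\setminus\{0\}. \tag{7}$$
The series $-\log\cos t=t^2/2+\cdots$ has nonnegative coefficients. Therefore
$$\cos t\le e^{-t^2/2}\quad(0\le t\le\pi/2),\qquad \cos t\ge(\cos\theta)^{t^2/\theta^2}\quad(0<t\le\theta\le\pi/2). \tag{8}$$

**Proposition 1 (a product of cosines).** Let $p\ge2$ and $\theta\in(0,\pi/2]$. The equations in (2) have a unique solution with $0<\alpha<\beta<\pi/2$, and $\rho_p$ is strictly decreasing. Moreover,
$$\rho_p(\theta)=\max\Big\{\prod_{j=1}^p\cos\alpha_j\ :\ \alpha_j\in[0,\tfrac\pi2),\ \ \sum_j\alpha_j+\max_j\alpha_j\ge2\theta\Big\}$$
and
$$(\cos\theta)^{4/(p+3)}\le\rho_p(\theta)\le e^{-2\theta^2/(p+3)}. \tag{9}$$

*Proof.* With $\beta=\arctan(2\tan\alpha)$, the quantity $(p-1)\alpha+2\beta$ increases from $0$ to $(p+1)\pi/2$ as $\alpha$ runs over $(0,\pi/2)$. This gives existence, uniqueness and monotonicity.

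Let $(\alpha_j)$ be feasible, ordered so that $\alpha_p$ is largest. Concavity of $\log\cos$ and $\tan\beta=2\tan\alpha$ give
$$\sum_j\log\cos\alpha_j\le\log\rho_p(\theta)-\tan\alpha\Big(\sum_{j<p}(\alpha_j-\alpha)+2(\alpha_p-\beta)\Big)\le\log\rho_p(\theta).$$
Equality holds at $(\alpha,\dots,\alpha,\beta)$.

By Cauchy–Schwarz, $4\theta^2\le(p+3)\big((p-1)\alpha^2+\beta^2\big)$, so (8) gives the upper bound in (9). For the lower bound, apply (8) to the feasible point $\frac{2\theta}{p+3}(1,\dots,1,2)$. $\square$

Our extremal examples use slowly turning lines, a familiar device for products of projections. In $\mathbb R^3$, put $e(\phi):=(\cos\phi,\sin\phi,0)$ and $\Lambda(\phi):=\mathbb Re(\phi)$.

**Lemma 2 (fans of lines).** Let $0<\theta<\pi/2$. Let $\phi_0<\dots<\phi_N=\phi_0+2\theta$ have consecutive differences at most $\pi-2\theta$. Any finite family of lines through the origin that includes all the $\Lambda(\phi_i)$ has inclination angle at least $\theta$. Equality holds if every member has the form $\Lambda(\phi)$ with $\phi\in[\phi_0,\phi_N]$.

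*Proof.* The intersection is $\{0\}$. Let $x\ne0$, and let $x'$ be its projection onto the first two coordinates. If $x'=0$, then $x$ is orthogonal to every $\Lambda(\phi_i)$. Otherwise $\angle(x,\Lambda(\phi))\ge\angle(x',\Lambda(\phi))$, and the latter angle is at least $\theta$ on a closed arc of $\mathbb R/\pi\mathbb Z$ of length $\pi-2\theta$. The points $\phi_i$ cut this circle into open arcs of length at most $\pi-2\theta$, so one of the points lies in the closed arc. For the last assertion, take $x=e(\phi_0+\theta)$. $\square$

## 3 The block-wise circumcentered–reflection method

**Definition 3 (Bw-CRM [6]).** Let $\mathcal B=(V_1,\dots,V_q)$ be an ordered block of subspaces from the family. Given $x$, put $z_0:=x$ and $z_i:=R_{V_i}(z_{i-1})$. Then $C_{\mathcal B}(x)$ is the point of $\operatorname{aff}\{z_0,\dots,z_q\}$ equidistant from $z_0,\dots,z_q$. For a partition $\mathbf B=(\mathcal B_1,\dots,\mathcal B_p)$ of $U_1,\dots,U_m$ into ordered blocks,
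$$C_{\mathbf B}:=C_{\mathcal B_p}\circ\dots\circ C_{\mathcal B_1}.$$

We assume $p\ge2$ in this section. The construction commutes with translations, and it is homogeneous when the subspaces are linear. Item (i) below comes from [5, Section 3]. Item (ii) is the reason that block sizes play no role.

**Lemma 3 (one block step).** Suppose that the $U_i$ are linear, $x\in S^\perp$ and $x^+:=C_{\mathcal B}(x)$.

(i) The point $x^+$ is well defined. It is the projection of $0$ onto $\operatorname{aff}\{z_0,\dots,z_q\}$, and it lies in $S^\perp$.

(ii) If $x^+\neq0$, then $x\ne0$, the angle $a:=\angle(x,x^+)$ is less than $\pi/2$, and
$$\|x^+\|=\|x\|\cos a,\qquad \angle(x^+,V)\le a\quad\text{for every }V\in\mathcal B .$$

*Proof.* All $z_i$ have norm $\|x\|$. They lie in $S^\perp$ because $z_i-z_{i-1}\in V_i^\perp$. The projection $y$ of $0$ onto their affine hull satisfies $\langle z_i,y\rangle=\|y\|^2$, so it is equidistant from them. If $y'$ is another equidistant point of the hull, then $y-y'$ is orthogonal to all $z_i-z_0$ and lies in their span. Hence $y'=y$, which proves (i).

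The identity $\langle x,x^+\rangle=\|x^+\|^2>0$ gives $x\neq 0$, $a<\pi/2$ and the formula for the norm. The midpoint $v_i:=(z_{i-1}+z_i)/2$ lies in $V_i$ and satisfies $\|v_i\|\le\|x\|$ and $\langle v_i,x^+\rangle=\|x^+\|^2$. Thus $\cos\angle(v_i,x^+)\ge\|x^+\|/\|x\|=\cos a$. $\square$

Conversely, a block can be made to contain lines anywhere within angle $a$ of the new iterate along the direction of motion.

**Lemma 4 (blocks with a prescribed step).** Let $\psi\in\mathbb R$ and $0<|a|<\pi/2$. Each of the blocks
$$(\Lambda(\psi+a)),\qquad(\Lambda(\psi),\Lambda(\psi+a)),\qquad(\Lambda(\psi+a),\Lambda(\psi+2a))$$
maps $e(\psi)$ to $\cos a\;e(\psi+a)$. For every finite set $F$ in the closed interval with ends $\psi$ and $\psi+2a$, some block of lines in $\mathbb R^3$ does the same and includes all $\Lambda(\phi)$, $\phi\in F$.

*Proof.* For the three listed blocks, the set of points $z_i$ is $\{e(\psi),e(\psi+2a)\}$. Its midpoint is $\cos a\;e(\psi+a)$.

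For the last claim, let $\Sigma$ be the circle of unit vectors $w$ with $\langle w,e(\psi+a)\rangle=\cos a$. Any $w,w'\in\Sigma$ are exchanged by the reflection through $\mathbb R(w+w')$. For $\phi\in F$, put $\lambda:=\cos a/\cos(\phi-\psi-a)\in(0,1]$. The two points $\lambda e(\phi)\pm(0,0,\sqrt{1-\lambda^2})$ lie on $\Sigma$, and their sum spans $\Lambda(\phi)$.

List $e(\psi)$, then these pairs one after another, and finally $e(\psi+2a)$. Form the block from the lines spanned by the sums of consecutive entries. Its points $z_i$ are the entries of the list. The center $\cos a\;e(\psi+a)$ of $\Sigma$ is equidistant from them and is the midpoint of the first and the last, so it is their circumcenter. $\square$

The following notation is used in the rest of this section. Given $z$, translate so that $P_S(z)=0$. Let $x_0:=z$, and let $x_1,x_2,\dots$ be the results of the successive block steps, so that $x_{kp}=C_{\mathbf B}^k(z)$. By Lemma 3, all $x_t$ lie in $S^\perp$. As long as $x_t\ne0$, put $u_t:=x_t/\|x_t\|$ and $\alpha_t:=\angle(u_{t-1},u_t)$. Then
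$$\|x_t\|=\|z\|\cos\alpha_1\cdots\cos\alpha_t,\qquad \angle(u_t,U)\le\alpha_t\quad\text{if }U\in\mathcal B_j,\ t\equiv j\ (\mathrm{mod}\ p). \tag{10}$$
Joining consecutive $u_t$ by shortest arcs gives a path on the unit sphere of $S^\perp$. We write it as $u(s)$, where $s$ is arc length.

### 3.1 The optimal linear rate

**Theorem 2 (optimal constant of the block-wise operator).**

(i) Let $U_1,\dots,U_m$ have inclination angle $\theta>0$. For every partition $\mathbf B$ into $p\ge2$ blocks, $C_{\mathbf B}$ is an $S$-BAM with constant $\rho_p(\theta)$. In particular, for all $z\in X$ and $k\in\mathbb N$,
$$\|C^k_{\mathbf B}(z)-P_S(z)\|\le\rho_p(\theta)^k\|z-P_S(z)\|\le\exp\Big(-\frac{2k\theta^2}{p+3}\Big)\|z-P_S(z)\|.$$

(ii) For all $p\ge2$ and $\theta\in(0,\pi/2)$, the constant $\rho_p(\theta)$ is attained by a family of lines in $\mathbb R^3$ with inclination angle $\theta$. If $\theta\le\pi/3$, it is attained in the plane, with any prescribed block sizes of which the first and last are at least two.

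*Proof.* (i) Since $x_p\in S^\perp$, we have $P_S(C_{\mathbf B}(z))=P_S(z)$. For the estimate we may assume $x_p\ne0$. Put
$$s_0:=0,\qquad s_j:=\alpha_1+\dots+\alpha_j,\qquad M:=\tfrac12\max_{1\le j\le p}(s_j+\alpha_j).$$
Since $\alpha_j\le s_j$, we have $M\le s_p$, so $u(M)$ is defined. For $U\in\mathcal B_j$, (6) and (10) give
$$\angle(u(M),U)\le|M-s_j|+\alpha_j=\max\{M-s_{j-1},\ s_j+\alpha_j-M\}\le M.$$
By (7), $\theta\le M$. Hence $\sum_j\alpha_j+\max_j\alpha_j\ge2\theta$. Proposition 1 and (10) now give $\|x_p\|\le\rho_p(\theta)\|z\|$.

(ii) Let $\alpha,\beta$ be as in (2), and prescribe $\alpha_1=\dots=\alpha_{p-1}=\alpha$ and $\alpha_p=\beta$. The intervals $[s_{j-1},s_{j-1}+2\alpha_j]$ cover $[0,2\theta]$. Choose $0=\phi_0<\dots<\phi_N=2\theta$ as in Lemma 2, and assign each $\phi_i$ to an interval containing it.

By Lemma 4 there are blocks $\mathcal B_j$ that include the assigned lines and map $e(s_{j-1})$ to $\cos\alpha_j\,e(s_j)$. Thus $\|C_{\mathbf B}(e(0))\|=\rho_p(\theta)$. The inclination angle is at least $\theta$ by Lemma 2. It cannot be larger, by (i) and the strict monotonicity of $\rho_p$.

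If $\theta\le\pi/3$, take
$$\mathcal B_1=(\Lambda(0),\Lambda(\alpha)),\qquad \mathcal B_j=(\Lambda(j\alpha))\ \ (1<j<p),\qquad \mathcal B_p=(\Lambda(2\theta-\beta),\Lambda(2\theta)).$$
Lemma 4 gives the same steps, and Lemma 2 applies because $\alpha<\beta<\theta\le\pi-2\theta$. Repeating the last line of a block creates no new reflected points, so the blocks can be enlarged to any size. $\square$

Item (i) concerns a single sweep, so the blocks and their order may be changed between sweeps. It also applies when the individual operators $C_{\mathcal B_j}$ are not BAMs, which can happen in infinite dimension.

### 3.2 The asymptotic rate

Let $\bar\rho_p(\theta)$ be the supremum of
$$\limsup_{k\to\infty}\|C_{\mathbf B}^k(z)-P_S(z)\|^{1/k}$$
over all families with inclination angle $\theta$, all partitions into $p$ blocks and all $z$. The operator $C_{\mathbf B}$ is nonlinear and may be discontinuous, so spectral arguments are not available. Instead, we average the directions $u_t$ over many sweeps to obtain a nearly closed chain.

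The next lemma refines the classical argument that puts a closed curve of length $L$ in a ball of radius $L/4$ (see [10]). For linear $U_i$ we use the seminorm $\mathcal N(x):=\max_i\operatorname{dist}(x,U_i)$. Note that the constant in (3) satisfies $\nu_p\ge(p+15)/4$.

**Lemma 5 (center of a nearly closed chain).** Let the $U_i$ be linear. Let $y_0,\dots,y_p\in X$ and $a\in[0,\infty)^p$ satisfy
$$\|y_j-y_{j-1}\|\le a_j,\qquad\operatorname{dist}(y_j,U)\le a_j\qquad(U\in\mathcal B_j,\ 1\le j\le p).$$
Then some $y$ in the convex hull of the $y_j$ satisfies
$$\mathcal N(y)\le\tfrac12\sqrt{\nu_p}\,\|a\|+\mathcal N(y_p-y_0),$$
where $\|a\|$ is the Euclidean norm.

*Proof.* Put $s_0:=0$, $s_j:=a_1+\dots+a_j$, $L:=s_p$ and $\varepsilon:=\mathcal N(y_p-y_0)$. We may assume $L>0$. Let $Y:[0,L]\to X$ be the piecewise affine map with $Y(s_j)=y_j$. It is 1-Lipschitz.

Let $\delta$ be the distance on the circle $\mathbb R/L\mathbb Z$. Moving from $s$ to $s'$ directly or through the endpoints shows that $\mathcal N(Y(s)-Y(s'))\le\delta(s,s')+\varepsilon$. Consequently, $y:=\frac12(Y(s)+Y(s'))$ satisfies $\mathcal N(y)\le\max_jg_j+\varepsilon$, where
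$$g_j:=\tfrac12\big(\delta(s,s_j)+\delta(s',s_j)\big)+a_j .$$
It remains to choose $s$ and $s'$.

Let $a_i\ge a_l\ge\gamma$ be the three largest entries of $a$, at distinct indices. Put $D:=\delta(s_i,s_l)\le L/2$ and
$$R:=\max\Big\{a_i,\ \ \frac{D+a_i+a_l}{2},\ \ \frac L4+\frac{a_i+\gamma}{2}\Big\}.$$
If $p=2$, omit $\gamma$ and the third term. Then $h:=R-a_i$ lies in $[0,L/4]$.

Choose an arc-length coordinate $\tau\in[0,L)$ on the circle, with origin and orientation such that $s_i$ is at $0$ and $s_l$ is at $D$. Let $s,s'$ be the points at $0$ and $2h$, and let $\tau_j$ be the coordinate of $s_j$. There are three cases.

- If $\tau_j\le2h$, then $g_j\le h+a_i=R$.
- If $j=l$ and $D>2h$, then $g_j\le D-h+a_l\le R$, by the second term of $R$.
- If $j\notin\{i,l\}$ and $\tau_j>2h$, then $g_j\le\frac12\big((L-\tau_j)+(\tau_j-2h)\big)+\gamma=L/2-h+\gamma\le R$, by the third term.

We now show that each term of $R$ is at most $\frac12\sqrt{\nu_p}\|a\|$. For the first, use $\nu_p\ge4$. The third is at most $\frac14(L+2a_i+a_l+\gamma)$. By Cauchy–Schwarz with coefficients $(3,2,2,1,\dots,1)$, this is at most $\frac14\sqrt{p+14}\,\|a\|$, which suffices.

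For the second term, let $I:=\{i+1,\dots,l\}$, read cyclically, and $k:=|I|$. The two arcs between $s_i$ and $s_l$ have lengths $\sum_{j\in I}a_j$ and $\sum_{j\notin I}a_j$, and $D$ is at most any convex combination of them. Hence $D+a_i+a_l\le\langle w,a\rangle$, where
$$w:=\frac{p-k}{p}\mathbf 1_I+\frac kp\mathbf 1_{I^c}+\mathbf 1_{\{i,l\}},\qquad \|w\|^2=4+\frac{k(p-k)}{p}\le\nu_p. \tag{11}$$
Cauchy–Schwarz completes the proof. $\square$

**Theorem 3 (asymptotic rate of Bw-CRM).** Let $p\ge2$.

(i) Suppose that the family has inclination angle $\theta>0$, and let $K\ge2$ be an integer with $K\theta<\pi/4$. Then $C_{\mathbf B}^K$ is an $S$-BAM with constant
$$\exp\Big(-\frac{2K\eta^2}{\nu_p}\Big),\qquad \eta:=\frac{\sin\theta\,\cos(2K\theta)}{1+6/\sqrt K}.$$

(ii) For every $\theta\in(0,\pi/3]$ there are a planar family of lines with inclination angle $\theta$, a partition into $p$ blocks of size at most two, and $z\neq0$ such that $S=\{0\}$ and
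$$C_{\mathbf B}(z)=\lambda z,\qquad\lambda\ge(\cos\theta)^{4/\nu_p}.$$

Consequently, (3) holds as $\theta\to0$, uniformly in $p$.

*Proof.* (i) We may assume $x_{Kp}\ne0$. Put $E:=\frac1K\sum_{t=1}^{Kp}\alpha_t^2$. By (8) and (10), $\|x_{Kp}\|\le e^{-KE/2}\|z\|$, so it suffices to prove $\frac12\sqrt{\nu_pE}\ge\eta$. As $\eta\le\theta$, we may assume $E\le4\theta^2/\nu_p$.

The path from $u_0$ to $u_{Kp}$ then has length at most $K\sqrt{pE}\le4K\theta$. Every $u_t$ with $t\le Kp$ is within angle $2K\theta<\pi/2$ of the midpoint of this path. Taking inner products with the midpoint shows that every convex combination $y$ of these vectors has $\|y\|\ge\cos(2K\theta)$. Since $y\in S^\perp$,
$$\mathcal N(y)\ge\sin\theta\,\cos(2K\theta). \tag{12}$$

Define
$$y_j:=\frac1K\sum_{k=0}^{K-1}u_{j+kp}\quad(0\le j\le p),\qquad a_j:=\frac1K\sum_{k=0}^{K-1}\alpha_{j+kp}\quad(1\le j\le p).$$
By (10) and convexity, these satisfy the hypotheses of Lemma 5, and $\|a\|^2\le E$.

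Let $E'$ and $E''$ be the sums of $\alpha_t^2$ over the first and the last sweep. From (6) and (10),
$$\mathcal N(u_0)\le\max_{j\le p}(\alpha_1+\dots+\alpha_{j-1}+2\alpha_j)\le\sqrt{(p+3)E'},$$
$$\mathcal N(u_{Kp})\le\alpha_{(K-1)p+1}+\dots+\alpha_{Kp}\le\sqrt{pE''}.$$
We have $y_p-y_0=(u_{Kp}-u_0)/K$, $E'+E''\le KE$ and $2p+3\le9\nu_p$. Therefore
$$\mathcal N(y_p-y_0)\le\sqrt{(2p+3)E/K}\le3\sqrt{\nu_pE/K}.$$
Lemma 5 and (12) give
$$\sin\theta\,\cos(2K\theta)\le\tfrac12\sqrt{\nu_pE}\,\big(1+6/\sqrt K\big),$$
as required.

(ii) Let $k:=\lceil p/2\rceil$, and take $w$ from (11) with $I=\{1,\dots,k\}$, $l=k$ and $i=p$. Then
$$\|w\|^2=\nu_p,\qquad\sum_{j\le k}w_j=\sum_{j>k}w_j=\nu_p-3,\qquad w_k+w_p=3.$$
Put $\alpha_j:=2\theta w_j/\nu_p$, so that $0<\alpha_j\le\theta$. Let $\phi_0:=0$. Set $\phi_j:=\phi_{j-1}+\alpha_j$ for $j\le k$ and $\phi_j:=\phi_{j-1}-\alpha_j$ for $j>k$. Then $\phi_p=0$. Take
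$$\mathcal B_k=(\Lambda(\phi_k),\Lambda(\phi_k+\alpha_k)),\qquad\mathcal B_p=(\Lambda(0),\Lambda(-\alpha_p)),$$
and $\mathcal B_j=(\Lambda(\phi_j))$ for the other indices.

The angles of these lines range from $-\alpha_p$ to $\phi_k+\alpha_k$, an interval of length $2\theta$. The gaps are at most $\theta\le\pi-2\theta$, so the inclination angle is $\theta$ by Lemma 2. Lemma 4 gives $C_{\mathbf B}(e(0))=\lambda e(0)$ with $\lambda=\prod_j\cos\alpha_j$. Since $\sum_j\alpha_j^2=4\theta^2/\nu_p$, the bound on $\lambda$ follows from (8).

Finally, for small $\theta$ take $K=\lceil\theta^{-4/5}\rceil$, which gives $\eta=\theta(1+O(\theta^{2/5}))$. The errors $\|x_t\|$ are nonincreasing, so (i) and (ii) imply
$$\frac{2\eta^2}{\nu_p}\le-\log\bar\rho_p(\theta)\le\frac{-4\log\cos\theta}{\nu_p}.$$
This proves (3). $\square$

For $p\ge3$, the first block in (ii) is a single line. By homogeneity, every starting point not orthogonal to that line then converges with asymptotic rate exactly $\lambda$.

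### 3.3 Connections between Bw-CRM and MAP

The argument of Theorem 2 gives the corresponding constant for MAP.

**Proposition 2 (blocks of size one).** Let $m\ge2$ and $0<\theta\le\pi/4$. Over all families with inclination angle $\theta$, the optimal BAM constant of $P_{U_m}\circ\dots\circ P_{U_1}$ is $\cos^{m-1}\big(2\theta/(m-1)\big)$.

*Proof.* Assume $x_m\ne0$. Now $u_j\in U_j$ for every $j$. Applying (7) at the midpoint of the path from $u_1$ to $u_m$ gives $\alpha_2+\dots+\alpha_m\ge2\theta$. The bound follows from (10) and the concavity of $\log\cos$. It is attained at $z=e(0)$ by the lines $\Lambda(2j\theta/(m-1))$, $0\le j<m$, whose inclination angle is $\theta$ by Lemma 2. $\square$

For small $\theta$, the exponent of this constant is $2\theta^2/(m-1)$ to leading order. By (9), a sweep of Bw-CRM with $p$ blocks of any size therefore has the same leading-order guarantee as a sweep of MAP over only $p+4$ subspaces. When $m/q$ is large, using blocks of size $q$ improves the worst-case exponent by a factor of about $q$, with the same number of projections per sweep.

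## 4 Failure of finite convergence of CRM for hyperplane intersection

For hyperplanes, CRM with one full block reaches $P_S(z)$ in one step if each of the successive reflections moves its point [6, Lemma 3]. For two hyperplanes it needs at most three steps from any start. Whether it always terminates for more than two was left open in [6, Section 4]. It does not.

**Theorem 4 (CRM need not terminate).** For every $m\ge3$ and $\lambda\in(0,1)$, there are a block $\mathcal H$ of $m$ hyperplanes of $\mathbb R^m$ with intersection $\{0\}$ and a point $z\ne0$ such that
$$\|C_{\mathcal H}^k(z)\|=\lambda^k\|z\|\qquad\text{for all }k.$$

*Proof.* Let $m=3$ and choose $\epsilon>0$ with $\lambda=1/(1+\epsilon^2)$. Take
$$H_1=\{\xi_1=0\},\qquad H_2=\{\xi_2=0\},\qquad H_3=\{\xi_1+\xi_2=\epsilon\xi_3\}.$$
The vectors $z:=(0,\epsilon,1)$ and $z':=(\epsilon,0,1)$ span $H_1\cap H_3$ and $H_2\cap H_3$, respectively.

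Starting from $z$, the first reflection does nothing and the second gives $(0,-\epsilon,1)\notin H_3$. The affine hull of the reflected points is therefore $z+H_2^\perp+H_3^\perp$. By Lemma 3(i), $C_{\mathcal H}(z)=P_{H_2\cap H_3}(z)=\lambda z'$.

Starting from $z'$, the first reflection gives $(-\epsilon,0,1)\in H_2\setminus H_3$. The hull is $z'+H_1^\perp+H_3^\perp$, so $C_{\mathcal H}(z')=P_{H_1\cap H_3}(z')=\lambda z$. Homogeneity gives the claim.

For $m>3$, use the same equations in $\mathbb R^m$, extend $z$ by zeros, and append the hyperplanes $\{\xi_i=0\}$ for $i\geq4$. They contain all the reflected points and so have no effect. $\square$

## 5 Numerical illustrations

The table evaluates the formulas above at $\theta=\pi/4$; it does not report experiments. Each entry is a number of sweeps for dividing the error by $e$.

| $p$ | Guarantee from the recursions of [3, 6] | Sufficient by Theorem 2 | Necessary in the example of Theorem 3 |
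|---|---|---|---|
| 10 | at least $25$ | 11 | 5 |
| 50 | at least $2.6\cdot10^{6}$ | 43 | 12 |
| 100 | at least $4.6\cdot10^{12}$ | 84 | 21 |

The second column uses the fact that a constant $r$ with $1-r^2\le(3/4)^{p-1}$ satisfies $-1/\log r\ge2\big((4/3)^{p-1}-1\big)$. The last two columns are $\lceil8(p+3)/\pi^2\rceil$ and $\lceil\nu_p/(2\log2)\rceil$.

## 6 Concluding remarks

The worst-case behavior of Bw-CRM is governed by the number of blocks and the inclination of the whole family. We found the optimal one-sweep constant exactly, and the worst asymptotic rate to leading order in $\theta$. The exact value of $\bar\rho_p(\theta)$ at a fixed $\theta$ remains open. Individual instances may converge much faster than these bounds.

The factor $p$ in the rates is a cost of the cyclic order. By (6), (7) and Lemma 3, at every point some block reduces the error by a factor $\cos(\theta/2)$ or better, and no block increases it. Suppose that blocks are drawn independently and uniformly, in the spirit of [12]. Then $p$ steps multiply the mean squared error by at most
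$$\big(1-\tfrac1p\sin^2\tfrac\theta2\big)^p\le e^{-\sin^2(\theta/2)},$$
a bound that does not depend on $p$. Theorem 3(ii) shows that cyclic sweeps admit no such bound, which supports the suggestion in [6] to randomize the method.
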